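\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[headings]{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\torus}{\R^n/\R\one}
\newcommand{\dtr}{d_{\mathrm{tr}}}
\newcommand{\tconv}{\operatorname{tconv}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\FM}{\overline{P}}
\newcommand{\bigO}{\mathcal{O}}

\title[A lattice approach to tropical Fr\'echet means]{Tropical Fr\'echet Means:\\ a lattice approach to the polytrope theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
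A tropical Fr\'echet mean of a finite sample is a point at which the sum of squared tropical distances to the sample is least. Ferry, Lin, Am\'endola, Monod, and Yoshida proved that these points form a polytrope. We give a short proof from the definitions. An inequality about two intervals shows that the coordinatewise maximum and minimum of two means are again means, and this produces the tropical generators and the defining inequalities of the polytrope at once. The same proof works for every exponent $q\geq 1$, so it includes tropical Fermat--Weber points. We also give short proofs of the same authors' positivity certificate theorem and of their complexity bound for exact computation.
\end{abstract}

\maketitle

\section{Introduction}

Fr\'echet means carry the arithmetic mean over to metric spaces by keeping its least squares property. Uniqueness is often lost in the process, and one then asks for the shape of the set of all means.

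For the tropical metric, the answer is the main theorem of Ferry, Lin, Am\'endola, Monod, and Yoshida \cite[Theorem 13]{FLAMY}: the Fr\'echet means of a finite sample form a bounded \emph{polytrope}, a set that is a polytope in both the tropical and the classical sense. After existence, their proof has five steps.
\begin{enumerate}
\item The squared distance is classically convex, and the equality case is determined.
\item Hence all means are equally far from any given sample point.
\item Hence the set of means is an intersection of balls.
\item Each ball is defined by bounds on the differences $x_i-x_j$.
\item Bounded sets defined in this way are tropical polytopes. This step is imported from the theory of Kleene stars \cite{Puente,DS}.
\end{enumerate}
The last step has content, since a tropically convex classical polytope need not be a tropical polytope \cite[Remark 3]{JK}.

We avoid this chain by comparing two means with their coordinatewise maximum $x\vee y$ and minimum $x\wedge y$ instead of their average. The Fr\'echet objective $c$ satisfies
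\[
c(x\vee y)+c(x\wedge y)\leq c(x)+c(y).
\]
So each hyperplane $x_j=0$ contains a least mean. These $n$ vectors generate the set of means tropically, and their coordinates are the constants in its defining inequalities. The proof needs neither classical convexity of the distance, nor constancy of distances, nor balls, nor Kleene stars. The statements in steps (2) and (3) follow afterwards as a corollary. Because the proof does not rely on them, it also covers Fermat--Weber points, for which step (2) is false.

Section~\ref{sec:setting} collects the definitions and Section~\ref{sec:means} proves the polytrope theorem. Section~\ref{sec:computing}, which is not needed for that proof, treats the two computational theorems of \cite{FLAMY}. Section~\ref{sec:discussion} discusses the scope of the method. No proof below depends on a cited result.

\subsection{Related Work}

Yoshida \cite[Section 5.2]{Yoshida} formulates the tropical Fr\'echet problem as a quadratic program and records that its solutions form a classical polytope. Talbut, McCormack, and Monod \cite[Section 3]{TMM} shorten steps (1)--(3) and extend them to all finite-dimensional normed spaces. Their argument followed by steps (4) and (5) is the simplest earlier proof of the polytrope theorem that we know. Sabol, Barnhill, Yoshida, and Miura \cite{SBYM} prove that tropical Fermat--Weber points form a polytrope, using duality with a minimum-cost flow problem. Com\u{a}neci \cite{Comaneci} uses the coordinatewise order to find optima of location problems inside the tropical convex hull of the sample.

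The ideas we use come from lattice optimization. The inequality displayed above is \emph{submodularity}, and the principle that minimizers of a submodular function form a sublattice is found in Topkis \cite{Topkis}. In discrete convex analysis \cite{Murota,MS} the function $c$ would be called \emph{L-convex}. Convex functions of coordinate differences are basic examples in that theory, and sets of minimizers are known there to be described by difference constraints. Johnson and Kambites \cite[Theorem A]{JohnsonKambites} show that a compact subset of the torus that is both max-plus and min-plus convex is the column span of a Kleene star; the second half of our proof is a direct argument for this known implication. Our contribution is the observation that the tropical Fr\'echet objective fits this pattern, which we have not seen in the literature.

The certificate theorem \cite[Theorem 18]{FLAMY} is proved there with Farkas' lemma. It is also a special case of a theorem of Fan, Glicksberg, and Hoffman \cite{FGH}. The usual elementary proof isolates the functions that are active at a minimizer and perturbs along the shortest convex combination of their gradients; see \cite{DM}. We avoid both the active set and the perturbation by borrowing the auxiliary problem of the Pshenichnyi--Pironneau--Polak minimax method \cite[Chapter 2]{Polak}.

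\section{Tropical Distance and Convexity}\label{sec:setting}

This section contains only definitions.

\subsection{The Torus and Its Metric}

Fix $n\geq 2$, and write $[n]=\{1,\dots,n\}$ and $\one=(1,\dots,1)$. We order $\R^n$ coordinatewise and denote the coordinatewise maximum and minimum by $\vee$ and $\wedge$. Tropical addition is $\vee$, and tropical scaling by $\lambda\in\R$ is $\lambda\odot x=x+\lambda\one$.

The \emph{tropical projective torus} is $\torus\cong\R^{n-1}$. We calculate with vectors in $\R^n$ and identify a subset of the torus with its preimage. The terms ``bounded'' and ``classical polytope'' refer to the quotient.

\begin{definition}
For $x\in\R^n$, let $I(x)=[\min_i x_i,\ \max_i x_i]$. The \emph{tropical distance} $\dtr(x,p)$ is the length of the interval $I(x-p)$.
\end{definition}

Tropical scaling of $x$ or $p$ slides this interval without changing its length, so $\dtr$ is well defined on the torus.

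\subsection{Polytropes}

Let $V$ be a real matrix with columns $v^{(1)},\dots,v^{(k)}\in\R^n$. The \emph{tropical polytope} that they generate is
\[
\tconv(V)=\Bigl\{\,\bigvee_{j=1}^k \lambda_j\odot v^{(j)} \Bigm| \lambda_1,\dots,\lambda_k\in\R\,\Bigr\}.
\]
A \emph{polytrope} is a set of this form that is a classical polytope as well. When $k=n$, we also put
\[
\Q(V)=\bigl\{\,x \bigm| x_i-x_j\geq v^{(j)}_i \text{ for all } i,j\in[n]\,\bigr\}.
\]
These finitely many inequalities bound each difference $x_i-x_j$ from both sides, so $\Q(V)$ is a bounded classical polytope.

\section{Characterizing Tropical Fr\'echet Means}\label{sec:means}

From now on $P=\{p^{(1)},\dots,p^{(m)}\}\subset\torus$ is a nonempty finite sample.

\begin{definition}
The \emph{tropical Fr\'echet means} of $P$ are the minimizers of
\[
c(x)=\sum_{\nu=1}^m \dtr^2(x,p^{(\nu)}).
\]
We denote the set of these minimizers by $\FM$.
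\end{definition}

The function $c$ and the set $\FM$ are invariant under tropical scaling. Here is the one inequality that we need.

\begin{lemma}\label{lem:intervals}
For all $x,y,p\in\R^n$,
\[
\dtr^2(x\vee y,p)+\dtr^2(x\wedge y,p)\leq \dtr^2(x,p)+\dtr^2(y,p).
\]
The inequality is strict if $I(y-p)$ lies in the interior of $I(x-p)$.
\end{lemma}

\begin{proof}
Write $I(x-p)=[a,b]$ and $I(y-p)=[a',b']$. Coordinate by coordinate, we see that
\[
I\bigl((x\vee y)-p\bigr)\subseteq[a\vee a',\,b\vee b'],\qquad
I\bigl((x\wedge y)-p\bigr)\subseteq[a\wedge a',\,b\wedge b'].
\]
The intervals on the right are the two original intervals in some order, unless one original interval lies in the interior of the other, say $a<a'\leq b'<b$. In that case they are $[a',b]$ and $[a,b']$, and the sum of the squared lengths strictly decreases:
\[
(b-a')^2+(b'-a)^2=(b-a)^2+(b'-a')^2-2(a'-a)(b-b').\qedhere
\]
\end{proof}

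\subsection{The Polytrope Theorem}

We can now prove \cite[Theorem 13]{FLAMY}, together with the existence of a mean.

\begin{theorem}\label{thm:polytrope}
The set $\FM$ is a nonempty bounded polytrope in $\torus$. More precisely, for each $j\in[n]$ there is a least vector $v^{(j)}$ among the means with $j$th coordinate zero, and the matrix $V$ with these columns satisfies
\[
\FM=\Q(V)=\tconv(V).
\]
\end{theorem}

\begin{proof}
The hyperplane $x_j=0$ contains a representative of every point of the torus, and on it $c$ is continuous and tends to infinity with $\|x\|$. So $M_j=\{x\in\FM\mid x_j=0\}$ is nonempty and compact. Summing Lemma~\ref{lem:intervals} over the sample gives
\begin{equation}\label{eq:submodular}
c(x\vee y)+c(x\wedge y)\leq c(x)+c(y).
\end{equation}
Neither term on the left is below $\min c$, so $\FM$ is closed under $\vee$ and $\wedge$.

Choose $v^{(j)}\in M_j$ with the smallest coordinate sum. If $x\in M_j$, then $x\wedge v^{(j)}\in M_j$, which forces $v^{(j)}\leq x$. We claim that
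\[
\FM\subseteq\Q(V)\subseteq\tconv(V)\subseteq\FM.
\]
If $x\in\FM$, then $x-x_j\one\in M_j$, so $x-x_j\one\geq v^{(j)}$ for every $j$. This is the first inclusion. If $x\in\Q(V)$, then $x\geq x_j\odot v^{(j)}$ with equality in coordinate $j$, so $x=\bigvee_j x_j\odot v^{(j)}$. This is the second. The third holds because $\FM$ contains every $v^{(j)}$ and is closed under $\vee$ and tropical scaling.
\end{proof}

\begin{example}
Take the sample $\{(0,0,8),(0,2,4),(0,5,3),(0,10,2)\}$ of \cite[Figure 2]{FLAMY}. Up to tropical scaling, its means are the points $(0,t,t)$ with $3\leq t\leq4$. The least means are therefore $v^{(1)}=(0,3,3)$ and $v^{(2)}=v^{(3)}=(-4,0,0)$. As generators, they are the two ends of the segment. As constants in $\Q(V)$, they give $x_2=x_3$ and $3\leq x_2-x_1\leq4$.
\end{example}

The strict case of the lemma recovers the metric description of $\FM$ given in \cite[Theorem 11 and the proof of Theorem 13]{FLAMY}.

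\begin{corollary}\label{cor:balls}
The distance $d_\nu=\dtr(x,p^{(\nu)})$ is the same for all $x\in\FM$, and
\[
\FM=\bigl\{\,x\bigm| \dtr(x,p^{(\nu)})\leq d_\nu\text{ for all }\nu\,\bigr\}=\Q(C),
\qquad C_{ij}=\max_{\nu}\bigl(p^{(\nu)}_i-p^{(\nu)}_j-d_\nu\bigr).
\]
\end{corollary}

\begin{proof}
Suppose that $x,y\in\FM$ and that $I(y-p^{(\nu)})$ is shorter than $I(x-p^{(\nu)})$. By scaling $y$ tropically, slide the shorter interval into the interior of the longer. Then \eqref{eq:submodular} is strict, which is impossible for two minimizers. So $d_\nu$ is well defined. Conversely, a point within distance $d_\nu$ of each $p^{(\nu)}$ has objective value at most $\sum_\nu d_\nu^2=\min c$, so it is a mean. Finally, $\dtr(x,p)\leq d$ says exactly that $x_i-x_j\geq p_i-p_j-d$ for all $i,j$.
\end{proof}

\subsection{Case Study: Other Exponents}

In \cite[Section 7]{FLAMY} the authors ask what happens when the square is replaced by a power $q>0$. For the polytrope property, the proof above gives the full answer.

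\begin{proposition}
If $q\geq1$, the minimizers of $\sum_\nu\dtr^q(x,p^{(\nu)})$ form a nonempty bounded polytrope. If $0<q<1$, this fails for every sample of two distinct points.
\end{proposition}

\begin{proof}
Let $q\geq1$. In the nested case of Lemma~\ref{lem:intervals}, the new lengths $b-a'$ and $b'-a$ lie between the old lengths and have the same sum. Since $t\mapsto t^q$ is increasing and convex on $[0,\infty)$, the weak inequality of the lemma holds with exponent $q$. The proof of Theorem~\ref{thm:polytrope} then applies unchanged.

Let $0<q<1$, and let $s,t$ be the distances from $x$ to two sample points at distance $D>0$. Then $s^q+t^q\geq(s+t)^q\geq D^q$, and the first inequality is strict unless $st=0$. So the minimizers are exactly the two sample points, and they do not form a convex set.
\end{proof}

The case $q=1$ is the polytrope theorem of \cite{SBYM} for the symmetric tropical distance, here obtained without flows or duality.

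\section{Certifying and Computing Tropical Fr\'echet Means}\label{sec:computing}

We turn to the two computational theorems of \cite{FLAMY}. Norms and inner products in this section are Euclidean.

\subsection{Positivity Certificates}

Each $\dtr^2(x,p^{(\nu)})$ is a maximum of squares of affine functions. Hence $c$ is a maximum of finitely many sums of such squares, and the following result \cite[Theorem 18]{FLAMY} applies to it.

\begin{theorem}\label{thm:certificate}
Let $f_1,\dots,f_\ell\in\R[x_1,\dots,x_n]$ have degree at most two and nonnegative homogeneous quadratic parts. Suppose that $\bar f=\max_j f_j$ has minimum $c^*$ on $\R^n$. Then there are weights $w_j\geq0$ with $\sum_j w_j=1$ such that $\sum_j w_jf_j\geq c^*$ on all of $\R^n$.
\end{theorem}

\begin{proof}
After a substitution $x\mapsto z+\lambda x$, where $z$ is a minimizer and $\lambda>0$ is small, we may write
\[
f_j(x)=b_j+\langle a_j,x\rangle+h_j(x),\qquad b_j\leq c^*,\qquad 0\leq h_j(x)\leq\tfrac12\|x\|^2,
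\]
with quadratic forms $h_j$. Among the convex combinations $(a,b)=\sum_j w_j(a_j,b_j)$, choose one that maximizes $b-\frac12\|a\|^2$. The derivative of this function towards $(a_j,b_j)$ is nonpositive, that is, $b_j-b-\langle a,a_j-a\rangle\leq0$. So for every $j$,
\[
f_j(-a)\leq b_j-\langle a_j,a\rangle+\tfrac12\|a\|^2\leq b-\tfrac12\|a\|^2.
\]
Thus $c^*\leq\bar f(-a)\leq b-\frac12\|a\|^2$. Since $b\leq c^*$, this forces $a=0$ and $b=c^*$. Therefore $\sum_jw_jf_j=c^*+\sum_jw_jh_j\geq c^*$.
\end{proof}

\subsection{Exact Computation}

The last theorem of \cite[Section 5]{FLAMY} states that $\FM$ can be computed exactly in $\bigO(2^{mn^2+n}mn^3)$ steps. It is derived by optimizing over each chamber of a braid arrangement. The textbook device of enumerating sets of tight constraints gives a better bound using only linear equations.

Set $x_1=0$ and consider the problem
\begin{equation}\label{eq:qp}
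\text{minimize }\|r\|^2\quad\text{subject to}\quad r_\nu\geq x_i-x_j-p^{(\nu)}_i+p^{(\nu)}_j\quad(\nu\in[m],\ i\neq j).
\end{equation}
It has $k=m+n-1$ variables and $N=mn(n-1)$ constraints. The constraints say that $r_\nu\geq\dtr(x,p^{(\nu)})$. So the solutions are the pairs $(x,d)$, where $x$ is a mean with $x_1=0$ and $d=(d_1,\dots,d_m)$ is as in Corollary~\ref{cor:balls}.

\begin{theorem}\label{thm:exact}
A matrix $C$ with $\FM=\Q(C)$ can be computed exactly with
\[
\bigO\bigl(\min\{2^N,(N+1)^k\}\cdot k^3\bigr)
\]
arithmetic operations and comparisons. In particular, $\bigO(2^{mn^2})$ steps suffice.
\end{theorem}

\begin{proof}
For each set $S$ of at most $k$ constraints, let $A_S\subseteq\R^k$ be the affine subspace on which they hold with equality. If $\|r\|^2$ has a unique minimizer $(x,r)$ on $A_S$, record $x$ and $c(x)$. This is a linear least squares problem, and Gaussian elimination handles it in $\bigO(k^3)$ steps.

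We claim that $v^{(1)}$ is recorded. By Theorem~\ref{thm:polytrope}, the point $y=(v^{(1)},d)$ is the coordinatewise least solution of \eqref{eq:qp}. The constraints that are tight at $y$ define an affine subspace, which equals $A_S$ for some $S$ of size at most $k$. All points of $A_S$ near $y$ are feasible. So $y$ is a local, and hence a global, minimizer of $\|r\|^2$ on $A_S$. These minimizers form an affine subspace. If it were more than a point, then $y+u$ and $y-u$ would both solve \eqref{eq:qp} for some small $u\neq0$, and $y$ would not be least. This proves the claim.

A recorded point with the smallest value of $c$ is therefore a mean. From it, Corollary~\ref{cor:balls} gives $C$ in $\bigO(mn^2)$ further steps, which is $\bigO(k^3)$. There are at most $\min\{2^N,(N+1)^k\}$ sets $S$, which proves the first bound. The second follows from $N=mn^2-mn$ and $k^3\leq(mn)^3=\bigO(2^{mn})$.
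\end{proof}

We chose this procedure for its short proof, not its speed. For rational data, \eqref{eq:qp} is a convex quadratic program with linear constraints and so is solvable in polynomial time \cite{KTK}. An exact method based on Wolfe's algorithm is given in \cite[Section 7]{TMM}.

\section{Discussion}\label{sec:discussion}

The two proofs of the polytrope theorem generalize in different directions. The argument of \cite{FLAMY,TMM} uses the strict convexity of the square. It describes the means as an intersection of balls for any norm, and it leaves the tropical structure to a separate theorem. Our argument uses the coordinatewise order. It does not apply to arbitrary norms, but it needs no strict convexity and produces the tropical generators directly.

Indeed, the proof of Theorem~\ref{thm:polytrope} uses only that the objective is a continuous function on the torus that tends to infinity and satisfies \eqref{eq:submodular}. These properties are preserved by sums with positive weights. So the theorem also holds for weighted samples, even with a different exponent $q_\nu\geq1$ at each point. It would be interesting to know which other objectives of tropical statistics satisfy \eqref{eq:submodular}.

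\end{document}
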